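# How large a step can the sphere take? The sharp step-size threshold for the Hadamard parametrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hadamard parametrization turns least squares over the probability simplex into a quartic problem on the unit sphere. There, Riemannian gradient descent has been seen to work with steps far above its Lipschitz bound. We determine how large these steps can be. For any consistent system, the limit $\alpha^\star$ is the stability threshold of the *flattest* solution, and it is given by a semidefinite program. Below $\alpha^\star$ the method converges from every interior point, provided that the step is capped while the residual is large. The cap is active only finitely often. Above $\alpha^\star$ the method fails from almost every point. Convergence is linear exactly when an interior solution exists. For Gaussian problems with $n$ unknowns, $0.1n$ equations and a uniformly random solution, we prove $0.11<\alpha^\star<0.15$ with high probability. The Lipschitz bound allows only $\mathcal O(1/n)$, and the solution selected by mirror descent is unstable beyond $\mathcal O(1/\log n)$. The convergence theorem extends to other convex losses and to diagonal linear networks.

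## 1 Introduction

Let $a_1,\dots,a_n$ be the columns of $A\in\mathbb R^{m\times n}$, not all equal. Consider the problem
$$\operatorname*{minimize}_{x\in\Delta_n}\ \{f(x):=\|Ax-b\|^2\},\tag{P1a}$$
where $\Delta_n$ is the probability simplex. We assume throughout that the solution set
$$\mathcal X:=\{x\in\Delta_n: Ax=b\}$$
is nonempty. Li, McKenzie and Yin (2021) substitute $x=z\odot z$ to obtain
$$\operatorname*{minimize}_{z\in\mathcal S_{n-1}}\ \{g(z):=f(z\odot z)\}\tag{P1b}$$
on the unit sphere. They solve (P1b) by Riemannian gradient descent and call the method HadRGD. On underdetermined instances they find that it accepts much longer steps than their Lipschitz constant predicts, and they note that theory does not say how long.

There is one evident obstruction. Define
$$K(x):=\sum_{i}[x]_i(a_i-b)(a_i-b)^\top,\qquad S(x):=\lambda_{\max}(K(x)).$$
We call $S(x)$ the *sharpness* of a solution $x$. With step size $\alpha$, that solution is linearly unstable when $4\alpha S(x)>1$.

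In an underdetermined problem, however, $S$ varies over $\mathcal X$. So which solution limits the step size? A descent argument must accommodate every solution that the iterates might approach. Mirror descent, which has the same continuous-time limit as HadRGD, is tied to the one solution that the gradient flow selects. We show that HadRGD is limited only by the most favorable solution. Set
$$\Lambda:=\min_{x\in\mathcal X}S(x),\qquad \alpha^\star:=\frac1{4\Lambda}\in(0,\infty].$$
Since $K$ is linear, $\Lambda$ is the value of a semidefinite program.

**Theorem (informally stated).** *If $\alpha<\alpha^\star$, then HadRGD with a suitably capped step converges to a solution from every interior point. All but finitely many of its steps equal $\alpha$.*

*If $\alpha>\alpha^\star$, then from almost every point it does not converge to a solution, with or without the cap.*

The first statement covers runs that begin among unstable solutions. Such a run oscillates, and the oscillation carries it to a flatter part of $\mathcal X$. The proof also gives a better rate. With $D:=\max_{i,j}\|a_i-a_j\|$, the best of $N$ iterates has error
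$$\mathcal O\!\left(\frac{\Lambda\log n}{N}+\frac{D^2\log^2 n}{N^2}\right).$$
Descent analyses have $D^2$, or a larger constant, in the $1/N$ term. On the Gaussian instances mentioned in the abstract, $\Lambda$ is bounded while $D^2$ is of order $n$.

**Notation.** We write $[x]_i$ for the $i$th entry of $x$, $1_n$ for the all-one vector and $\|\cdot\|$ for the Euclidean norm. Always $x=z\odot z$ and $r=Ax-b$, with matching subscripts and superscripts. We put $C:=A-b1_n^\top$, so that $r=Cx$ and $K(x)=C\operatorname{diag}(x)C^\top$. Functions of vectors act entrywise, and
$$\mathbb E_xu:=\sum_i[x]_i[u]_i,\qquad \mathrm{KL}(y\|x):=\mathbb E_y\log(y/x).$$
We fix $x^\flat\in\mathcal X$ with $S(x^\flat)=\Lambda$.

**Calculus on the sphere.** We use three identities.

- **(G1)** $[\operatorname{grad}g(z)]_i=4\langle a_i-Ax,r\rangle[z]_i$.
- **(G2)** If $\mathbb E_xu=0$ and $\theta:=(\mathbb E_xu^2)^{1/2}$, then $\exp_z(-u\odot z)=z\odot(\cos\theta\,1_n-\frac{\sin\theta}{\theta}u)$.
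- **(G3)** If $x\in\mathcal X$, then $\operatorname{Hess}g(z)$ and $8K(x)$ have the same nonzero eigenvalues.

The first is the tangential part of $\nabla g(z)=4(A^\top r)\odot z$. The second is the formula for a great circle. For the third, the Hessian of $\|C(z\odot z)\|^2$ at a zero is $8\operatorname{diag}(z)C^\top C\operatorname{diag}(z)$, and this matrix annihilates $z$.

## 2 Prior and Related Work

**Hadamard parametrization.** The landscape of (P1b) is studied by Li et al. (2021), and in greater generality by Levin et al. (2022) and Tang and Toh (2024). The closest convergence result is due to Bhaya et al. (2026). They prove an $\mathcal O(1/N)$ rate for the spherical iteration and smooth convex $f$, using $\mathrm{KL}$ as a Lyapunov function. Their steps are short enough to guarantee descent. Chok and Vasil (2023) obtain this rate for a related multiplicative update. Malitsky and Posch (2025) obtain it for mirror descent on linear systems, with capped Polyak steps.

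**Mirror descent.** The gradient flow of (P1b) is the entropic mirror flow (Amid and Warmuth, 2020). The iteration $x^+\propto x\odot\exp(-4\alpha\nabla f(x))$ has the same linearization as HadRGD at interior solutions. Whatever its steps, its only possible limit in $\mathcal X$ is the minimizer of $\mathrm{KL}(\cdot\|x_0)$ (Gunasekar et al., 2018). Descent in squared variables is different. Nacson et al. (2022) and Even et al. (2023) describe how its limit depends on the step size, but for large steps they assume convergence.

**The edge of stability.** Cohen et al. (2021) observed gradient descent operating at the boundary of linear stability. Arora et al. (2022) and Damian et al. (2023) showed, by local expansions, that oscillation reduces sharpness. MacDonald et al. (2025) identified the flattest minimizer as the one that separates the convergence regimes, in a local analysis near a solution manifold of codimension one. Global results are known for special factorization problems (Wang et al., 2022; Liang and Montúfar, 2025) and for separable logistic regression (Wu et al., 2024). We know of no earlier result for squared variables that is global, allows arbitrary data and reaches the threshold of the flattest solution.

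**Techniques.** A second-order term measured at the comparator appears in the analysis of the Prod algorithm (Cesa-Bianchi et al., 2007), and we borrow this idea. Squaring the update creates another term, measured at the current iterate. Our main new step is to absorb it using the symmetry $r\mapsto-r$. The negative result follows the stable-manifold arguments of Lee et al. (2016) and Ahn et al. (2022).

## 3 Riemannian Gradient Descent with a Cap

> **Algorithm 1** (HadRGD with a capped step)
>
> **Input:** $x_0\in\operatorname{int}(\Delta_n)$, step size $\alpha>0$, cap $\kappa\in(0,\infty]$.
>
> Set $z_0=\sqrt{x_0}$. For $k=0,1,\dots$, set
> $$\alpha_k=\min\Big\{\alpha,\ \frac{\kappa}{4D\sqrt{g(z_k)}}\Big\},\qquad z_{k+1}=\exp_{z_k}(-\alpha_k\operatorname{grad}g(z_k)).$$

The choice $\kappa=\infty$ gives the original HadRGD. A finite cap limits the relative change of each coordinate. It does not enforce descent. It is inactive near $\mathcal X$, so it does not change which solutions are stable.

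The cap amounts to using the Huber function
$$h(r):=\int_0^{\|r\|}\min\{4\alpha t,\kappa/D\}\,dt,\qquad \nabla h(r_k)=4\alpha_kr_k .$$
This function is convex and even. Both $Ax$ and $b$ lie in the convex hull of the columns, so $\|r\|\le D$ and $0\le h(r)\le\kappa$.

**Remark 1.** Some safeguard is necessary. Take $A=(0\ \ 1)$ and $b=0$, so that $\alpha^\star=\infty$. With $z=(\cos\phi,\sin\phi)$ we have $g=\sin^4\phi$, and the uncapped iteration is $\phi\mapsto\phi-\alpha g'(\phi)$. Choose $\phi_0$ slightly below $\pi/3$ and $\alpha=\pi/g'(\phi_0)$. Then $0<\alpha g''(\phi_0)<1$. Modulo $\pi$, the non-optimal point $\phi_0$ is therefore an attracting fixed point.

## 4 Lyapunov Analysis

We now state our main result.

**Theorem 1.** *Let $0<\alpha<\alpha^\star$, $\gamma:=1-\alpha/\alpha^\star$ and $0<\kappa\le\gamma/8$. Let $x_0\in\operatorname{int}(\Delta_n)$ and $H:=1+\mathrm{KL}(x^\flat\|x_0)$. Then Algorithm 1 has the following properties.*

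1. *$\sum_{k\ge0}\alpha_kf(x_k)\le H/(2\gamma)$.*
2. *$\alpha_k=\alpha$ for all but at most $8\alpha D^2H/(\gamma\kappa^2)$ indices $k$.*
3. *$x_k$ converges to a point of $\mathcal X$ whose support contains the support of every solution.*

The proof rests on a one-step estimate.

**Lemma 4.1.** *Let $z\in\mathcal S_{n-1}$ be positive, and let $v\in\mathbb R^m$ satisfy $\mu:=\langle v,r\rangle\ge0$. Put $[u]_i:=\langle a_i-Ax,v\rangle$ and suppose that $\|u\|_\infty\le\kappa\le1/8$. Then $z^+:=\exp_z(-u\odot z)$ is positive, and for every $y\in\mathcal X$,*
$$\mathrm{KL}(y\|x^+)-\mathrm{KL}(y\|x)\le-\big(1-\tfrac52\kappa\big)\mu+\big(1+\tfrac32\kappa\big)v^\top K(y)v-\tfrac{1+\kappa}2\langle v,r+r^+\rangle.\tag{1}$$

*Proof.* The definition of $u$ gives
$$\mathbb E_xu=0,\qquad \mathbb E_{x^+}u=\langle v,r^+\rangle-\mu,\qquad \mathbb E_yu=-\mu,\qquad \mathbb E_yu^2=v^\top K(y)v+\mu^2 .$$
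In particular $\mu\le\kappa$. Let $\theta:=(\mathbb E_xu^2)^{1/2}\le\kappa$ and $\tau:=\tan\theta/\theta$, with $\tau=1$ if $\theta=0$. Then $1\le\tau^2\le1/(1-\kappa^2)$. By (G2), $z^+=\cos\theta\,z\odot(1_n-\tau u)$. This vector is positive, and
$$\mathrm{KL}(y\|x^+)-\mathrm{KL}(y\|x)=-2\log\cos\theta-2\,\mathbb E_y\log(1_n-\tau u),\tag{2}$$
$$\mu-\langle v,r^+\rangle=\theta\sin2\theta-\frac{\sin^2\theta}{\theta^2}\,\mathbb E_xu^3.\tag{3}$$

We bound the first term of (2). The right side of (3) is at least $(2-\kappa-\frac43\kappa^2)\theta^2$, whereas
$$-2\log\cos\theta=\log(1+\tan^2\theta)\le\frac{\theta^2}{1-\kappa^2}.$$
For $\kappa\le1/8$ we have $(1-\kappa^2)(2-\kappa-\frac43\kappa^2)\ge2-\frac32\kappa\ge\frac2{1+\kappa}$. Hence
$$-2\log\cos\theta\le\tfrac{1+\kappa}2\big(\mu-\langle v,r^+\rangle\big)=(1+\kappa)\mu-\tfrac{1+\kappa}2\langle v,r+r^+\rangle.\tag{4}$$

For the second term, use $-2\log(1-t)\le2t+t^2/(1-|t|)$ for $|t|<1$, together with $\tau^2/(1-\tau\kappa)\le1+\frac32\kappa$. This gives
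$$-2\,\mathbb E_y\log(1_n-\tau u)\le-2\mu+\big(1+\tfrac32\kappa\big)\big(v^\top K(y)v+\kappa\mu\big).\tag{5}$$
Adding (4) and (5) proves (1). ∎

The sharpness at the current iterate does not appear in (1). It has been traded for the last term, which telescopes.

*Proof of Theorem 1.* Put $v_k:=\nabla h(r_k)=4\alpha_kr_k$ and $\mu_k:=\langle v_k,r_k\rangle=4\alpha_kf(x_k)$. By (G1), step $k$ has the form treated in Lemma 4.1, and $\|u\|_\infty\le D\|v_k\|\le\kappa$. Since $h$ is even and convex,
$$h(r_{k+1})=h(-r_{k+1})\ge h(r_k)-\langle v_k,r_k+r_{k+1}\rangle.\tag{6}$$
Moreover, for $y\in\mathcal X$,
$$v_k^\top K(y)v_k\le S(y)\|v_k\|^2\le4\alpha S(y)\mu_k.\tag{7}$$
Define
$$V_k(y):=\mathrm{KL}(y\|x_k)-\tfrac{1+\kappa}2h(r_k).$$
The loss enters with a *negative* sign, but $V_k(y)\ge-1$ because $h\le\kappa$. Combining (1), (6) and (7),
$$V_{k+1}(y)-V_k(y)\le\Big[-1+\tfrac52\kappa+\big(1+\tfrac32\kappa\big)4\alpha S(y)\Big]\mu_k.\tag{8}$$

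1. For $y=x^\flat$ we have $4\alpha S(y)=1-\gamma$, so the bracket is at most $4\kappa-\gamma\le-\gamma/2$. Summing gives $\sum_k\mu_k\le2H/\gamma$.

2. If $\alpha_k<\alpha$, then $\|r_k\|>\kappa/(4\alpha D)$. Hence $\mu_k=\kappa\|r_k\|/D>\kappa^2/(4\alpha D^2)$, and the count follows from part 1.

3. Parts 1 and 2 give $r_k\to0$. Fix $y\in\mathcal X$. By (8), the increases of $V_k(y)$ are summable. As $V_k(y)$ is bounded below, it converges, and so does $\mathrm{KL}(y\|x_k)$. Now let $y$ be a cluster point of $(x_k)$. It lies in $\mathcal X$, and $\mathrm{KL}(y\|x_k)\to0$ along a subsequence. The same then holds along the whole sequence, so $x_k\to y$. The claim about supports follows because $\mathrm{KL}(y'\|x_k)$ is bounded for every $y'\in\mathcal X$. ∎

**Corollary 1.** *Let $\Lambda>0$, $\alpha=\alpha^\star/2$, $\kappa=1/16$ and $x_0=1_n/n$. Then*
$$\min_{k<N}f(x_k)\le\max\Big\{\frac{8\Lambda\log(en)}N,\ \Big(\frac{64D\log(en)}N\Big)^2\Big\}.$$

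*Proof.* Here $H\le\log(en)$. By Theorem 1, some $k<N$ satisfies $\min\{\alpha f(x_k),\kappa\sqrt{f(x_k)}/(4D)\}\le H/N$. ∎

## 5 Optimality of the Threshold

**Theorem 2.** *Let $\alpha>0$ and $\kappa\in(0,1)\cup\{\infty\}$. The initial points from which Algorithm 1 converges to some $x\in\mathcal X$ with $4\alpha S(x)>1$ form a null set. In particular, if $\alpha>\alpha^\star$, almost no run converges to a solution.*

Write $T:\mathcal S_{n-1}\to\mathcal S_{n-1}$ for the iteration map. For long steps it need not be a local diffeomorphism, so we first prove a substitute.

**Lemma 5.1.** *The preimage under $T$ of a null set is null.*

*Proof.* At each point, $T$ agrees with one of the analytic maps
$$T_1(z)=\exp_z(-\alpha\operatorname{grad}g(z)),\qquad T_2(z)=\exp_z\Big(-\frac{\kappa\operatorname{grad}g(z)}{4D\sqrt{g(z)}}\Big).$$
The second is defined on $\{g>0\}$ and is needed only when $\kappa<1$. It suffices to show that their critical sets are null. By analyticity, it is enough to find one regular point in each connected component of the domain.

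The map $T_1$ is homotopic to the identity, so it is surjective. By Sard's theorem it has a regular point.

For $T_2$, take $z$ with $g(z)>0$ and choose $i$ with $\langle\nabla f(x),e_i-x\rangle\ge0$. By convexity, $f\ge f(x)>0$ on the segment from $x$ to $e_i$. Lifting this segment shows that the component of $z$ contains $e_i$ or $-e_i$. By (G2), the differential of $T_2$ there is diagonal, with entries $1-[u]_j$ for $j\ne i$, where $\|u\|_\infty\le\kappa<1$. It is therefore invertible. ∎

*Proof of Theorem 2.* Let $z^\star\odot z^\star$ be a solution with $4\alpha S>1$, and work in normal coordinates at $z^\star$. By (G3), the symmetric matrix $M:=I-\alpha\operatorname{Hess}g(z^\star)$, which is the differential of $T$, has an eigenvalue below $-1$. Let $E_u$ be spanned by the eigenvectors whose eigenvalues have modulus above $1$. Write the least such modulus as $1+4\varepsilon$. Choose an open ball $U$ around $z^\star$ on which $T-M$ is $\varepsilon$-Lipschitz.

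Consider two distinct points whose orbits stay in $U$. Split their difference as $d_u+d_\perp$ along $E_u\oplus E_u^\perp$. If $\|d_\perp\|\le\|d_u\|$, then after one step
$$\|d_u^+\|\ge(1+2\varepsilon)\|d_u\|\ge\|d_\perp^+\|.$$
By induction the difference is unbounded, which is impossible. Hence $\|d_u\|<\|d_\perp\|$. The points whose orbits stay in $U$ thus lie on a Lipschitz graph over a subset of $E_u^\perp$, which is a null set.

Countably many such balls cover all the points $z^\star$ above. If $x_k$ converges to a solution, then eventually no entry of $z_k$ changes sign, so $z_k$ converges too. If that solution is unstable, the orbit eventually stays in one of the balls. Lemma 5.1 finishes the proof. ∎

Two consequences follow. The first says that long steps make HadRGD solve the semidefinite program that defines $\Lambda$, approximately.

**Corollary 2.** *In Theorem 1, for almost every $x_0$, the limit satisfies $S(x_\infty)\le\Lambda/(1-\gamma)$ if $\Lambda>0$.*

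*Proof.* Theorem 2 gives $S(x_\infty)\le1/(4\alpha)$. ∎

The second concerns the uncapped method, which has no small persistent oscillations below $\alpha^\star$.

**Corollary 3.** *Let $\alpha<\alpha^\star$ and $\kappa=\infty$. For almost every $x_0$, either $x_k$ converges to a solution or $\limsup_kf(x_k)\ge(\gamma/(32\alpha D))^2$.*

*Proof.* By Lemma 5.1, almost every run has all its $x_k$ in $\operatorname{int}(\Delta_n)$. The signs of $z_k$ do not affect the later $x_j$. If the displayed inequality fails, a tail of the run is also a run with cap $\gamma/8$. Theorem 1 then applies. ∎

## 6 Linear Convergence

Li et al. (2021) observed that their methods do much better when the planted solution is interior. The next theorem shows that the existence of an interior solution decides the rate.

**Theorem 3.** *Assume the hypotheses of Theorem 1, and let $x_\infty$ be the limit.*

1. *If $\mathcal X$ meets $\operatorname{int}(\Delta_n)$, then $\|x_k-x_\infty\|=\mathcal O(\vartheta^k)$ for some $\vartheta<1$, which may depend on the run.*
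2. *Otherwise $\limsup_kk^2f(x_k)>0$.*

Part 1 does not follow from linearization. A run that starts among unstable solutions could conceivably stop where $4\alpha S(x_\infty)=1$ and approach that point slowly. We exclude this by showing that a version of $V_k$ would then be almost conserved.

*Proof of part 1.* By Theorem 1, $y:=x_\infty$ is positive, $\sum_k\|r_k\|^2<\infty$, and we may assume that no step is capped. Rescaling $(A,b)$, we may also assume $4\alpha=1$, so that $v_k=r_k$. We assume $r_k\ne0$ for all $k$, since otherwise the run stops.

Put $d_k:=\|x_k-y\|$ and $M:=I-2K(y)$. Then $\|r_k\|=\mathcal O(d_k)$. By (G2), $\|x_{k+1}-x_k\|=\mathcal O(\|r_k\|)$ and
$$\epsilon_k:=\|r_{k+1}-Mr_k\|=\mathcal O(d_k\|r_k\|).$$
All residuals lie in the range of $C$, where $K(y)$ is positive definite. Split this space according to the eigenvalues of $M$ in $(-1,1)$, $\{-1\}$ and $(-\infty,-1)$. Let $s_k,c_k,w_k$ be the norms of the three components of $r_k$. For some $\lambda\in(0,1)$,
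$$s_{k+1}\le\lambda s_k+\epsilon_k,\qquad|c_{k+1}-c_k|\le\epsilon_k,\qquad w_{k+1}\ge\lambda^{-1}w_k-\epsilon_k.\tag{9}$$

*Step 1: one component dominates.* Fix $\sigma>0$. If $w_k\ge\sigma(s_k+c_k)$ at a sufficiently large $k$, then (9) shows that this inequality persists and that $w_k$ grows geometrically. That is impossible, so $w_k=o(s_k+c_k)$.

Suppose that $s_k\ge c_k$ for all large $k$. Then $\|r_k\|=\mathcal O(s_k)$ and $s_{k+1}\le(\lambda+o(1))s_k$. Hence $r_k$ and $x_k$ converge linearly, as claimed.

Otherwise $s_k<c_k$ for arbitrarily large $k$. At such an index, (9) gives
$$s_{k+1}/c_{k+1}\le\lambda s_k/c_k+o(1).$$
The ratio therefore stays below $1$ and tends to $0$, so
$$s_k+w_k=o(\|r_k\|).\tag{10}$$
We show that (10) leads to a contradiction.

*Step 2: an almost conserved quantity.* Let $W_k:=\mathrm{KL}(y\|x_k)-\frac14\|r_k\|^2$. With $p:=C^\top r$ we have $u=p-\|r\|^21_n$. Expanding (2) and (3),
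$$\mathrm{KL}(y\|x^+)-\mathrm{KL}(y\|x)=\theta^2-2\|r\|^2+r^\top K(y)r+\tfrac23\mathbb E_yp^3+\mathcal O(\|r\|^4),$$
$$\langle r,r+r^+\rangle=2\|r\|^2-2\theta^2+\mathbb E_xp^3+\mathcal O(\|r\|^4).$$
Also $\|r^+\|^2-\|r\|^2=\|r+r^+\|^2-2\langle r,r+r^+\rangle$. Together these give
$$W_{j+1}-W_j=r_j^\top(K(y)-I)r_j-\tfrac14\|r_j+r_{j+1}\|^2+Q_j+\mathcal O(\|r_j\|^4),\tag{11}$$
where $Q_j:=\frac23\mathbb E_yp_j^3+\frac12\mathbb E_{x_j}p_j^3$.

Since $d_k\to0$, there are infinitely many $k$ with $d_k=\max_{j\ge k}d_j$. Let $k\to\infty$ along these indices. All sums below run over $j\ge k$. Since $\sum\|r_j\|^2\to0$, both $\sum\epsilon_j^2$ and $\sum\|r_j\|^4$ are $o(d_k^2)$. Taking $\ell_2$ norms in (9) and using (10),
$$\sum(s_j^2+w_j^2)=\mathcal O\Big(s_k^2+\sum\epsilon_j^2\Big)=o(d_k^2).$$
The matrices $K(y)-I$ and $I+M$ vanish on the middle component. So the first two terms on the right of (11) are $\mathcal O(s_j^2+w_j^2+\epsilon_j^2)$, and each sums to $o(d_k^2)$.

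The term $Q_j$ is an odd cubic in $r_j$, and $x_{j+1}-x_j=\mathcal O(\|r_j\|)$. Therefore
$$|Q_j+Q_{j+1}|=\mathcal O\big(\|r_j\|^2\|r_j+r_{j+1}\|+\|r_j\|^4\big)=\mathcal O\big(\|r_j+r_{j+1}\|^2+\|r_j\|^4\big).$$
Summing in pairs gives $\sum Q_j=o(d_k^2)$. As $W_j\to0$, we conclude that $W_k=o(d_k^2)$.

*Step 3: a lower bound.* Let $\chi_k:=\sum_i[x_k-y]_i^2/[y]_i\ge d_k^2$. Then $\mathrm{KL}(y\|x_k)=(\frac12+o(1))\chi_k$. By the Cauchy–Schwarz inequality and (10),
$$\|r_k\|^4=\langle x_k-y,C^\top r_k\rangle^2\le\chi_k\,r_k^\top K(y)r_k=(1+o(1))\chi_k\|r_k\|^2 .$$
Hence $W_k\ge(\frac14-o(1))d_k^2$, contradicting Step 2. ∎

*Proof of part 2.* The system $Cx=0$ has no positive solution. By Stiemke's lemma there is $q$ with $C^\top q\ge0$ and $[C^\top q]_i>0$ for some $i$. Since $\langle C^\top q,x_k\rangle=\langle q,r_k\rangle$, we get $[x_k]_i=\mathcal O(\|r_k\|)$. By (G2), one step changes $\log[x_k]_i$ by $\mathcal O(\|r_k\|)$. If $\|r_k\|=o(1/k)$, it follows that $[x_k]_i\ge k^{-o(1)}$ and $[x_k]_i=o(1/k)$, which is impossible. ∎

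## 7 Extensions

The unit simplex and the $\ell_1$ ball are linear images of a standard simplex. Our results apply to them through the matrices $(A,0)$ and $(A,-A,0)$. We give two further extensions, proved in Appendix A. In both, every solution is linearly unstable above the stated threshold.

### 7.1 Convex losses

Let $f(x)=F(Ax-b)$, where $F$ is convex and twice continuously differentiable, $F(0)=0$, $\nabla F(0)=0$ and $\nabla^2F(0)\succ0$. After a linear change of variables in $\mathbb R^m$ we may assume $\nabla^2F(0)=2I$. Define $\alpha^\star$ as before. The loss need not be even.

**Theorem 4.** *For each $\alpha<\alpha^\star$ and all sufficiently small $\kappa$, Algorithm 1 converges to a point of $\mathcal X$ from every $x_0\in\operatorname{int}(\Delta_n)$.*

### 7.2 Diagonal linear networks

Now drop the sphere and minimize $g(z)=\|A(z\odot z)-b\|^2$ over $\mathbb R^n$. Suppose that $\mathcal X_+:=\{x\ge0:Ax=b\}$ is nonempty. Put $R:=\max_i\|a_i\|$ and
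$$\Lambda_+:=\min_{x\in\mathcal X_+}\lambda_{\max}(A\operatorname{diag}(x)A^\top).$$

**Theorem 5.** *Let $\alpha>0$, $\gamma:=1-4\alpha\Lambda_+>0$ and $0<\kappa\le\gamma/8$. For every positive $z_0$, the iteration*
$$z_{k+1}=z_k-\min\Big\{\alpha,\frac{\kappa}{4R\sqrt{g(z_k)}}\Big\}\nabla g(z_k)$$
*converges to a zero of $g$.*

Taking the matrix $(A,-A)$ covers the signed parametrization $\beta=z_u\odot z_u-z_v\odot z_v$. In that case $\Lambda_+$ is the minimum of $\lambda_{\max}(A\operatorname{diag}(|\beta|)A^\top)$ over all $\beta$ with $A\beta=b$.

## 8 Random Instances

Li et al. (2021) test $m=0.1n$ and $b=Ax_{\rm true}$ in two cases: (i) $x_{\rm true}$ is uniform on $\Delta_n$, and (ii) $x_{\rm true}$ is the projection of a Gaussian vector onto $\Delta_n$. We analyze both, taking $A$ Gaussian. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
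$$\psi(\rho):=\inf_{t\in\mathbb R}\Big\{\rho(1+t^2)+(1-\rho)\int_t^\infty(s-t)^2\varphi(s)\,ds\Big\}.$$

**Theorem 6.** *Let $A$ have independent $N(0,1)$ entries, let $x_{\rm true}$ be independent of $A$, and let $m/n\to\delta\in(0,1)$. The following hold with probability tending to one.*

1. *If $x_{\rm true}$ is uniform on $\Delta_n$ and $t$ satisfies $\varphi(t)^2>\delta\Phi(t)$, then*
$$\frac{\Phi(t)-o(1)}{4(1+\sqrt\delta)^2}\le\alpha^\star\le\frac{1+o(1)}{4(1+\sqrt\delta)^2}.$$
2. *If $x_{\rm true}$ is uniform on $\Delta_n$, the maximum-entropy solution $\hat x$ has $S(\hat x)\ge(\delta-o(1))\log n$.*
3. *Suppose that $x_{\rm true}$ has $\rho n+o(n)$ nonzero entries. Then part 1 of Theorem 3 applies if $\delta<\psi(\rho)$, and part 2 applies if $\delta>\psi(\rho)$.*

The proof is in Appendix B. The curve $\psi$ is the known weak threshold of Donoho and Tanner (2005). Theorem 3 makes it a threshold for the rate of convergence.

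For $\delta=0.1$ we may take $t=0.8$. In case (i) this gives
$$0.11<\alpha^\star<0.15.$$
The Lipschitz constant $\tilde L$ of Li et al. (2021, Lemma 3.1) is at least $8\|A\|^2$, so $2/\tilde L<0.15/n$. Mirror descent from the barycenter can reach no solution other than $\hat x$, which is unstable once $\alpha>(2.5+o(1))/\log n$. For fixed $\alpha<0.11$ and large $n$, Algorithm 1 therefore converges linearly although the limit of its own gradient flow is unstable.

In case (ii), the support contains only indices whose Gaussian entry is within $1$ of the largest. Hence $\rho=0$. Since $\psi(0)=0$, convergence is sublinear.

## 9 Conclusion

For consistent least squares on the simplex, the flattest solution determines the largest usable step of HadRGD. A temporary cap turns its local stability threshold into a threshold for global convergence. Below that threshold, the existence of an interior solution decides whether the rate is linear.

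We have not treated $\alpha=\alpha^\star$ or inconsistent systems, and Theorem 6 brackets the Gaussian threshold without identifying its limit. Our cap also guards against the worst direction of the residual, so the $1/N^2$ term in Corollary 1 still grows with $n$. It remains open whether a milder cap gives a dimension-free iteration count on random instances.

## A Proofs of the Extensions

### A.1 Convex losses: proof of Theorem 4

Implicit constants below are independent of $\kappa$ and $x$. A step has the form in Lemma 4.1 with $v=2\alpha_k\nabla F(r)$. Let $\bar v:=\nabla h(r)$.

On $\|r\|\le D$, convexity and $\nabla^2F(0)=2I$ give $F(r)\asymp\langle\nabla F(r),r\rangle\asymp\|r\|^2$ and $\|\nabla F(r)\|\asymp\|r\|$. Hence
$$\|v\|\asymp\|\bar v\|=\min\{4\alpha\|r\|,\kappa/D\},\qquad\mu\asymp\|v\|\|r\|,\qquad\|r^+-r\|=\mathcal O(\|v\|).$$
For small $\kappa$, Lemma 4.1 thus applies with a constant $\kappa'=\mathcal O(\kappa)$ in place of $\kappa$. Put $\varepsilon:=\gamma/8$. We claim that, for small $\kappa$,
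$$v^\top K(x^\flat)v\le(1-\gamma+\varepsilon)\mu,\qquad-\langle v,r+r^+\rangle\le h(r^+)-h(r)+\varepsilon\mu.\tag{12}$$

As $r\to0$ we have $\|v-\bar v\|=o(\|v\|)$, uniformly in $\kappa$. As in (6) and (7), both inequalities hold for $\bar v$ with $\varepsilon=0$. Replacing $\bar v$ by $v$ changes each side by $o(\mu)$. So (12) holds for $\|r\|\le r_0$, where $r_0>0$ is independent of $\kappa$.

For $\|r\|>r_0$ we have $\|v\|=\mathcal O(\mu)$. Then $\|v\|^2$ and $|h(r^+)-h(r)|$ are $\mathcal O(\kappa\mu)$, and $\langle v,r+r^+\rangle\ge(2-\mathcal O(\kappa))\mu$. So (12) holds here too.

By (1) and (12), the quantity $\mathrm{KL}(x^\flat\|x)-\frac{1+\kappa'}2h(r)$ decreases by at least $(\gamma-2\varepsilon-\mathcal O(\kappa))\mu\ge\gamma\mu/2$. Hence $\sum_k\mu_k<\infty$ and $r_k\to0$. Since $v^\top K(y)v=\mathcal O(\mu)$ for all $y\in\mathcal X$, the proof of Theorem 1(3) gives convergence. ∎

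### A.2 Diagonal linear networks: proof of Theorem 5

Use $\mathrm{KL}(y\|x):=\mathbb E_y\log(y/x)-\|y\|_1+\|x\|_1$ and $K(y):=A\operatorname{diag}(y)A^\top$. Define $h$ with $R$ in place of $D$. With $v=\nabla h(r)$ and $u=A^\top v$, we have $\|u\|_\infty\le\kappa$ and $z^+=z\odot(1_n-u)$. For $y\in\mathcal X_+$,
$$\mathrm{KL}(y\|x^+)-\mathrm{KL}(y\|x)\le-2\mu+\mathbb E_xu^2+\frac{v^\top K(y)v}{1-\kappa},$$
$$\mu-\langle v,r^+\rangle=\mathbb E_x(2u^2-u^3)\ge(2-\kappa)\,\mathbb E_xu^2 .$$
These imply (1), and hence (8).

It remains to bound $V_k$ from below. The log-sum inequality gives $\mathrm{KL}(y\|x)\ge\frac12\|x\|_1-\|y\|_1\log2$. Also $h(r)\le\kappa(\|x\|_1+\|y\|_1)$. Thus
$$V_k(y)\ge\tfrac14\|x_k\|_1-\|y\|_1 .$$
Taking $y$ flattest in (8) shows that $(x_k)$ is bounded and $\sum_k\mu_k<\infty$. The proof of Theorem 1(3) now shows that $x_k$ converges to a point of $\mathcal X_+$. Hence $z_k=\sqrt{x_k}$ converges. ∎

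## B Proof of Theorem 6

Let $\xi\sim N(0,I_n)$. For a closed convex cone $\mathcal C\subseteq\mathbb R^n$, put $\operatorname{sd}(\mathcal C):=\mathbb E\|\mathrm P_{\mathcal C}\xi\|^2$, where $\mathrm P_{\mathcal C}$ is the projection onto $\mathcal C$. We use the following case of Amelunxen et al. (2014, Theorem I). Let $\eta\in(0,1)$ and $\omega:=\sqrt{8n\log(4/\eta)}$.

- If $m\le\operatorname{sd}(\mathcal C)-\omega$, then $\ker A\cap\mathcal C\ne\{0\}$ with probability at least $1-\eta$.
- If $m\ge\operatorname{sd}(\mathcal C)+\omega$, then $\ker A\cap\mathcal C=\{0\}$ with probability at least $1-\eta$.

All limits and order estimates below are in probability. A uniform $x_{\rm true}$ is a normalized vector of independent exponential variables. Hence $n\|x_{\rm true}\|^2\to2$, $n\|x_{\rm true}\|_\infty\sim\log n$ and $\|b\|=\mathcal O(1)$.

### B.1 The threshold

**Lower bound on $\alpha^\star$.** Put $p:=\Phi(t)$, $q:=\lceil pn\rceil$ and $\mathcal B:=\{x\in\Delta_n:\|x\|_\infty\le1/q\}$. Condition on $x_{\rm true}$, and let $\mathcal C$ be the cone generated by $\mathcal B-x_{\rm true}$.

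Let $I$ index the $q$ largest entries of $\xi$, and put $d:=1_I/q-x_{\rm true}\in\mathcal C$. Then $\langle\xi,d\rangle\to\varphi(t)/p$. The set $I$ is uniformly random, so its $x_{\rm true}$-mass tends to $p$. Consequently $n\|d\|^2\to1/p-2+2=1/p$. Since $\|\mathrm P_{\mathcal C}\xi\|\ge\langle\xi,d\rangle/\|d\|$,
$$\operatorname{sd}(\mathcal C)/n\ge\varphi(t)^2/p-o(1).$$
As $\varphi(t)^2/p>\delta$, the kernel of $A$ meets $\mathcal C$ nontrivially. So $\mathcal X$ meets $\mathcal B$, and
$$\Lambda\le\|A\|^2/q\to(1+\sqrt\delta)^2/p.$$

**Upper bound on $\alpha^\star$.** Now let $q:=\lceil\varepsilon n\rceil$ with $0<\varepsilon<\delta$. Let $P$ and $P'$ project onto the top $q$ left and right singular subspaces of $A$, and let $\sigma_q$ be the $q$th singular value. For $x\in\mathcal X$ we have $K(x)=A\operatorname{diag}(x)A^\top-bb^\top$, so
$$qS(x)\ge\operatorname{tr}(PK(x))\ge\min_i\|Pa_i\|^2-\|b\|^2\ge\sigma_q^2\min_i\|P'e_i\|^2-\|b\|^2 .$$
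The range of $P'$ is uniformly distributed. By concentration on the sphere, $\|P'e_i\|^2\sim q/n$ uniformly in $i$. Thus $\Lambda\ge\sigma_q^2/n-o(1)$. By the Marchenko–Pastur law, the limit of $\sigma_q^2/n$ tends to $(1+\sqrt\delta)^2$ as $\varepsilon\to0$. ∎

### B.2 The maximum-entropy solution

We show that $\hat x$ nearly retains the largest entry of $x_{\rm true}$. In this subsection, subscripts denote entries. Put $w^0:=nx_{\rm true}$ and $\hat w:=n\hat x$. Relabel so that $L:=w^0_n\sim\log n$ is the largest entry of $w^0$.

Let $w'$ minimize $\Psi(w):=\sum_jw_j\log w_j$ over $n\mathcal X\cap\{w_n=L\}$. This problem does not involve $a_n$, and $w^0$ is a positive feasible point. Hence
$$\log w'_j=\langle\lambda,a_j\rangle+\nu\qquad(j<n),$$
with multipliers $(\lambda,\nu)$ independent of $a_n$.

**The multipliers are bounded.** The constraints give
$$\sum_{j<n}w^0_j\log w'_j=\sum_{j<n}w'_j\log w'_j\ge-n/e.$$
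Since $\log s\le\sqrt s$, also $\sum_{j<n}w^0_j(\log w'_j)_+\le\|w^0\|\sqrt n$. Hence $\sum_{j<n}w_j^0|\log w'_j|\le4n$.

Fix a small $\sigma>0$. At most $\sigma n$ indices have $w^0_j<\sigma/2$. So $|\log w'_j|\le8/\sigma^2$ on a set $J$ of $\lceil(1-3\sigma)n\rceil$ indices $j<n$.

For each fixed $J$, the restriction of $A_J$ to $1_J^\perp$ is a standard Gaussian $m\times(|J|-1)$ matrix. Its least singular value is at least $c\sqrt n$, except with probability $e^{-c'n}$. The constants $c,c'>0$ depend only on $\delta$ once $\sigma$ is small. For small $\sigma$, a union bound therefore covers all $J$. Thus
$$c\sqrt n\,\|\lambda\|\le\|A_J^\top\lambda+\nu1_J\|\le8\sqrt n/\sigma^2 .$$
This gives $\|\lambda\|=\mathcal O(1)$, and then $\nu=\mathcal O(1)$. By independence,
$$\zeta:=\log L-\langle\lambda,a_n\rangle-\nu=\log L+\mathcal O(1).$$

**Comparison of $\hat w$ and $w'$.** Put $\ell:=L-\hat w_n$. The two vectors have the same sum and the same image under $A$. Hence $\sum_{j<n}(\hat w_j-w'_j)a_j=\ell a_n$, and
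$$0\ge\Psi(\hat w)-\Psi(w')=-\ell\zeta+\sum_j\Big[\hat w_j\log\frac{\hat w_j}{w'_j}-\hat w_j+w'_j\Big].$$
For $|s|\le1$, Fenchel's inequality shows that the $j$th bracket is at least
$$\hat w_js-w'_j(e^s-1)\ge(\hat w_j-w'_j)s-w'_js^2 .$$
Take $s=0$ for $j=n$, and $s=t\langle a_j,a_n\rangle/m$ with $t:=2\log L$ for $j<n$. These values are uniformly $o(1)$. We obtain
$$\ell\Big(\frac{t\|a_n\|^2}m-\zeta\Big)\le t^2\sum_{j<n}w'_j\frac{\langle a_j,a_n\rangle^2}{m^2}.$$
Given $w^0,a_1,\dots,a_{n-1}$, the last sum has mean $\sum_{j<n}w'_j\|a_j\|^2/m^2=\mathcal O(1)$. The factor multiplying $\ell$ is $(1+o(1))\log L$. So $\ell\le\mathcal O(\log L)$, and
$$S(\hat x)\ge\frac{\hat w_n}n\|a_n-b\|^2\ge(\delta-o(1))\log n.\qquad∎$$

### B.3 The phase transition

Let $I$ be the support of $x_{\rm true}$, and let
$$\mathcal C:=\{d:1_n^\top d=0,\ [d]_i\ge0\text{ for }i\notin I\}.$$
Then $\mathcal X=\{x_{\rm true}\}$ exactly when $\ker A\cap\mathcal C=\{0\}$. The norm $\|\mathrm P_{\mathcal C}\xi\|$ is the distance from $\xi$ to the polar cone, so
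$$\|\mathrm P_{\mathcal C}\xi\|^2=\min_t\Big\{\sum_{i\in I}([\xi]_i-t)^2+\sum_{i\notin I}([\xi]_i-t)_+^2\Big\}.$$
Fixing $t$ and taking expectations gives $\limsup\operatorname{sd}(\mathcal C)/n\le\psi(\rho)$. For $\rho>0$, the convex functions being minimized, divided by $n$, converge pointwise to a coercive limit. Their minima therefore converge, and Fatou's lemma gives the matching lower bound. Hence $\operatorname{sd}(\mathcal C)/n\to\psi(\rho)$.

If $\delta>\psi(\rho)$, then $\rho<1$ and $\mathcal X=\{x_{\rm true}\}$. So there is no interior solution.

If $\delta<\psi(\rho)$, the solution is not unique. Almost surely, no $m+1$ columns lie in a common hyperplane. Every boundary point of their convex hull is then a unique convex combination of them. So $b$ lies in the interior of the hull, and is a convex combination of all the columns with positive weights. ∎
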